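\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KG}{\mathcal{K}[G]}
\renewcommand{\arraystretch}{1.2}

\title{A Short Proof of the Generic Classification of\\
Constraint Qualifications in Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamada, Hayano and Teramoto determined which of the constraint
qualifications LICQ, MFCQ, ACQ and GCQ hold for the constraint map-germs
occurring in generic families with at most four parameters. Their proof
computes the tangent cones of twenty types of normal forms one by one.
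We give a short, self-contained proof that requires none of these
computations. A connectedness argument reduces GCQ for a singular equality
to GCQ for two inequalities, and a single sign criterion decides GCQ for
all the inequalities that arise. ACQ depends only on the sign of a
quadratic form. We also correct a misprinted entry in the original summary
tables.
\end{abstract}

\tableofcontents

\section{Introduction}

Consider the minimization of a smooth function subject to smooth
constraints $g_1,\dots,g_q\le0$ and $h_1=\dots=h_r=0$. A local minimizer
need not satisfy the Karush--Kuhn--Tucker (KKT) condition. A hypothesis on
$(g,h)$ that rules out this failure is called a constraint qualification
(CQ). We are concerned with four of them (see Definition~\ref{def:CQ}):
\begin{enumerate}
\item \textbf{LICQ} \cite{Hestenes}, the linear independence CQ;
\item \textbf{MFCQ} \cite{MF}, the Mangasarian--Fromovitz CQ;
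\item \textbf{ACQ} \cite{Abadie}, the Abadie CQ;
\item \textbf{GCQ} \cite{Guignard}, the Guignard CQ, which is the weakest
hypothesis that yields the KKT condition for all objectives \cite{GT}.
\end{enumerate}
The following implications are classical \cite{Peterson}:
\begin{equation}\label{eq:hierarchy}
\mathrm{LICQ}\Longrightarrow\mathrm{MFCQ}\Longrightarrow
\mathrm{ACQ}\Longrightarrow\mathrm{GCQ}.
\end{equation}

Hamada, Hayano and Teramoto \cite{HHT1} listed twenty types of normal forms
for the singular constraints in generic families with at most four
parameters. In \cite[Theorem~4.2]{HHT2} they decided the four CQs for every
class on this list. Their verification, the only one we know of, takes
about thirty pages. For each type it finds the tangent cone exactly,
including the exceptional directions that depend on higher order terms,
and then examines the polar of that cone.

The purpose of this paper is to prove the same theorem
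(Theorem~\ref{thm:main}) by a uniform argument. Each normal form violating
MFCQ amounts to one constraint, $F\le0$ or $F=0$, on a product $K$ of an
orthant and a linear space. We use three facts about such a constraint.
\begin{itemize}
\item GCQ holds for $F=0$ exactly when it holds for both $F\le0$ and
$-F\le0$ (Lemma~\ref{lem:equality}).
\item ACQ holds for $F\le0$ exactly when the quadratic part of $F$ is
nonpositive on $K$ (Proposition~\ref{prop:ACQ}).
\item For $F\le 0$, either the tangent cone contains a coordinate axis
along which almost every vector of $K$ can be moved into that cone, and
GCQ holds; or an explicit linear inequality shows that GCQ fails
(Proposition~\ref{prop:GCQ}).
\end{itemize}

Several ingredients have precedents. Lemma~\ref{lem:equality} is a local
relative of an identity of Tawarmalani and Richard, quoted in
\cite[Theorem~2]{SD}: inside a convex set, the convex hull of $\{F=0\}$ is
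the intersection of those of $\{F\le0\}$ and $\{F\ge0\}$. It is also close
to Quincampoix's description of the tangent cone to the boundary of a set
\cite{Quincampoix}. Verifying GCQ by writing a vector as a sum of two
tangent vectors is a known device; see, e.g., \cite{KRS}. From \cite{HHT2}
we keep the treatment of LICQ and MFCQ, the elementary inclusions
\eqref{eq:sandwich}, the estimate behind \eqref{eq:cut}, which is applied
there to several individual types, and the completion of the square for
type (10). The last of these is a standard copositivity computation; see
\cite{HS} for a survey. All these ingredients are proved below, and no
result of \cite{HHT2} is assumed.

We make two comments on scope. First, as in \cite{HHT2}, the theorem is
about the listed classes; their genericity is the result of \cite{HHT1} and
plays no part in the proof. Second, one entry in the summary tables of
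\cite{HHT2} disagrees with the proposition proved for it there. We prove
the correct version (see Remark~\ref{rem:misprints}).

Section~\ref{sec:prelim} lists the normal forms.
Section~\ref{sec:CQ} defines the CQs and checks their invariance.
Section~\ref{sec:verify} proves the criteria, applies them, and ends with
the statement of the classification.

\section{Preliminaries: constraint map-germs and their normal forms}
\label{sec:prelim}

We use the terminology of \cite{HHT1,HHT2}.

\begin{definition}[Constraint map-germ]
A \emph{constraint map-germ} is a smooth germ
$(g,h)\colon(\R^n,0)\to\R^q\times\R^r$. We always assume $g(0)\le0$ and
$h(0)=0$. Its \emph{feasible set-germ} is $M(g,h)=\{g\le0,\ h=0\}$.
The component $g_j$ is \emph{active} if $g_j(0)=0$, and $g_I$ denotes the
tuple of active components.
\end{definition}

\begin{definition}[Equivalence and reduction]
Two germs are \emph{$\KG$-equivalent} if they differ by a change of
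coordinates of $(\R^n,0)$ and a substitution
\begin{equation}\label{eq:subst}
(g,h)\longmapsto(Cg+Bh,\ Ah).
\end{equation}
Here $A,B,C$ are smooth matrix-valued germs, $A$ is invertible, and $C$ is
a permutation matrix times a positive diagonal matrix.

A \emph{reduction} of $(g,h)$ is formed by deleting some inactive
inequalities, deleting some equalities with independent differentials at
$0$, and restricting the remaining components to the zero manifold of the
deleted equalities. It is \emph{full} if all the remaining inequalities are
active and all the remaining equalities have zero differential at $0$.
\end{definition}

Tables~\ref{tab:1}--\ref{tab:3} give the normal forms, with the labels and
signs of \cite{HHT2}. Every $\epsilon$ and $\delta$ is $\pm1$, every
$\alpha$ is real, and we abbreviate
\[
S_m=\sum_{j=m}^n\epsilon_jx_j^2,\qquad
E_m=\{\epsilon_m,\dots,\epsilon_n\},\qquad
W(y_1,y_2,y_3)=\sum_{j=1}^3\delta_jy_j^2+\sum_{i<j}\alpha_{ij}y_iy_j .
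\]
The conditions marked in the tables are
\begin{gather}
4\delta_1\delta_2\ne\alpha^2,\tag{$*$}\\
4\delta_i\delta_j\ne\alpha_{ij}^2\quad(i<j),\qquad
4\delta_1\delta_2\delta_3+\alpha_{12}\alpha_{13}\alpha_{23}
-\delta_3\alpha_{12}^2-\delta_2\alpha_{13}^2-\delta_1\alpha_{23}^2\ne0.
\tag{$**$}
\end{gather}
Both \cite{HHT1} and \cite{HHT2} take $n$ to be large. We need only that
the sum $S_m$ in the normal form under consideration is nonempty, and we
assume this throughout.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|l|c|}\hline
type & $F$ & range\\ \hline
$(1,k)$ & $x_1^k+S_2$ & $2\le k\le5$\\
$(2)$ & $x_1^3+\epsilon_2x_1x_2^2+x_3^2+S_4$ & \\ \hline
\end{tabular}
\caption{One equality $h=F$ and no inequalities.}\label{tab:1}
\end{table}

\begin{table}[htbp]
\centering
\begin{tabular}{|c|l|c|c|}\hline
type & $F(x_{l+1},\dots,x_n)$ & $l$ & range\\ \hline
$(1,k)$ & $\epsilon_qx_q^k+S_{q+1}$ & $q-1$ & $2\le k\le5$\\
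$(2)$ & $x_q^3+\epsilon_{q+1}x_qx_{q+1}^2+S_{q+2}$ & $q-1$ & \\
$(3,k)$ & $\epsilon_{q-1}x_{q-1}^k+S_q$ & $q-2$ & $2\le k\le4$\\
$(4,k)$ & $\epsilon_qx_q^k+x_{q-1}x_q+S_{q+1}$ & $q-2$ & $k=3,4$\\
$(5)$ & $\epsilon_{q-1}x_{q-1}^2+x_q^3+S_{q+1}$ & $q-2$ & \\
$(6)$ & $\delta_1x_{q-1}^2+\delta_2x_{q-2}^2+\alpha x_{q-2}x_{q-1}+S_q$
 & $q-3$ & $(*)$\\
$(7)$ & $\epsilon_{q-2}(x_{q-2}+\epsilon'_{q-1}x_{q-1})^2
 +\epsilon_{q-1}x_{q-1}^3+S_q$ & $q-3$ & \\
$(8)$ & $\epsilon_{q-2}x_{q-2}^3+\epsilon_{q-1}x_{q-1}^2
 +\epsilon'_{q-1}x_{q-2}x_{q-1}+S_q$ & $q-3$ & \\
$(9)$ & $x_q^3+x_q(\epsilon_{01}x_{q-1}+\epsilon_{02}x_{q-2})
 +\epsilon_{12}x_{q-2}x_{q-1}+S_{q+1}$ & $q-3$ & \\
$(10)$ & $W(x_{q-3},x_{q-2},x_{q-1})+\epsilon_0x_{q-3}x_{q-2}x_{q-1}+S_q$
 & $q-4$ & $(**)$\\ \hline
\end{tabular}
\caption{Inequalities only:
$g=\bigl(x_1,\dots,x_{q-1},\ \sum_{j=1}^{l_1}x_j-\sum_{j=l_1+1}^{l}x_j+F\bigr)$
with $0\le l_1\le\lceil l/2\rceil$.}\label{tab:2}
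\end{table}

\begin{table}[htbp]
\centering
\begin{tabular}{|c|l|c|c|}\hline
type & $F$ & $q$ & range\\ \hline
$(1,k)$ & $x_1^k+S_2$ & $1$ & $2\le k\le4$\\
$(2)$ & $x_2^3+x_1^2+S_3$ & $1$ & \\
$(3,k)$ & $x_2^k+\epsilon_1x_1x_2+S_3$ & $1$ & $k=3,4$\\
$(4)$ & $\delta_1x_1^2+\delta_2x_2^2+\alpha x_1x_2+S_3$ & $2$ & $(*)$\\
$(5)$ & $x_1^3+\epsilon_1x_2^2+\epsilon_2x_1x_2+S_3$ & $2$ & \\
$(6)$ & $(x_1+\epsilon_1x_2)^2+\epsilon_2x_2^3+S_3$ & $2$ & \\
$(7)$ & $x_3^3+x_3(\epsilon_1x_2+\epsilon_2x_1)+\epsilon_3x_1x_2+S_4$
 & $2$ & \\
$(8)$ & $W(x_1,x_2,x_3)+\epsilon_1x_1x_2x_3+S_4$ & $3$ & $(**)$\\ \hline
\end{tabular}
\caption{Inequalities $g=(x_1,\dots,x_q)$ and one equality $h=F$.}
\label{tab:3}
\end{table}

The following result explains why these classes are called generic.

\begin{theorem}[{\cite[Theorem~5.2]{HHT1}}]\label{thm:generic}
Let $N$ be an $n$-manifold without boundary, with $n\gg q,r$, and let $U$
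be open in $\R^b$, with $b\le4$. Every family in a residual subset of
$C^\infty(N\times U,\R^{q+r})$ has the following property. For each
parameter value and each feasible point, a full reduction of the
constraint germ is either a submersion (possibly with no components) or
$\KG$-equivalent to a germ in Tables~\ref{tab:1}--\ref{tab:3}.
\end{theorem}

\section{The four constraint qualifications and their invariance}
\label{sec:CQ}

Let $X\subset\R^n$ contain $0$. Its \emph{tangent cone} $C^+(X)$ consists
of the limits of sequences $d_\nu$ such that $t_\nu d_\nu\in X$ for some
$t_\nu\downarrow0$. It is a closed cone. The \emph{polar} of a set $D$ is
$D^\circ=\{w\mid w\cdot d\le0\text{ for all }d\in D\}$. The unit vectors in
$C^+(X)$ are the limit points of $x/|x|$ as $x\to0$ in $X\setminus\{0\}$.
Compactness of the unit sphere therefore gives
\begin{equation}\label{eq:polar}
w\in C^+(X)^\circ\iff
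\text{for each $\eta>0$, all $x\in X$ near $0$ satisfy }w\cdot x\le\eta|x|.
\end{equation}
We write $C^+(g,h)=C^+(M(g,h))$. This cone lies in the
\emph{linearized cone}
\[
L^+(g,h)=\{d\mid d(g_I)_0(d)\le0,\ dh_0(d)=0\}.
\]
An \emph{MF-vector} is a vector $d$ with $dh_0(d)=0$ and $d(g_j)_0(d)<0$
for every active $g_j$.

\begin{definition}\label{def:CQ}
The germ $(g,h)$ satisfies
\begin{itemize}
\item \emph{LICQ} if $d(g_I,h)_0$ is surjective;
\item \emph{MFCQ} if $dh_0$ is surjective and an MF-vector exists;
\item \emph{ACQ} if $C^+(g,h)=L^+(g,h)$;
\item \emph{GCQ} if $C^+(g,h)^\circ=L^+(g,h)^\circ$, that is, if every
linear form that is nonpositive on $C^+(g,h)$ is nonpositive on $L^+(g,h)$.
\end{itemize}
\end{definition}

\begin{lemma}[{cf.\ \cite[Theorems~3.1 and 3.2]{HHT2}}]\label{lem:invariance}
Neither $\KG$-equivalence nor reduction affects the validity of any of the
four CQs.
\end{lemma}

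\begin{proof}
The CQs depend only on the coranks of $dh_0$ and $d(g_I,h)_0$ and on three
sets: $C^+$, $L^+$ and the set of MF-vectors. The conditions on these sets
are unaffected if one injective linear map is applied to all three. For GCQ
this is because linear forms extend from subspaces.

A change of coordinates keeps the coranks and transports the three sets by
its derivative. The substitution \eqref{eq:subst} keeps $M(g,h)$. It
multiplies $dh_0$ by $A(0)$ and, up to order, replaces each active
$d(g_j)_0$ by a positive multiple of itself plus a combination of the rows
of $dh_0$. So it changes neither the coranks nor the three sets. The same
is true of deleting an inactive inequality. Finally, equalities with
independent differentials may be taken to be the first coordinates. The
three sets are then the products of $\{0\}$ with those of the reduction,
and row elimination shows that the coranks agree.
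\end{proof}

\section{Deciding the constraint qualifications for the generic classes}
\label{sec:verify}

By Lemma~\ref{lem:invariance}, we may work with the normal forms themselves.

\subsection{LICQ and MFCQ}\label{sec:MFCQ}

By the inverse function theorem, LICQ holds exactly when the components of
$(g_I,h)$ form part of a coordinate system. In Tables~\ref{tab:1} and
\ref{tab:3} we have $dh_0=0$, so LICQ and MFCQ fail. In Table~\ref{tab:2},
$d(g_q)_0$ is a combination of $d(g_1)_0,\dots,d(g_l)_0$, so LICQ fails.
If $l_1=0$, then $d(g_1+\dots+g_l+g_q)_0=0$, so there is no MF-vector. If
$l_1>0$, then $d=(-l,-1,\dots,-1)$ is an MF-vector, because
$d(g_q)_0(d)\le-l+(l-1)<0$. In that case ACQ and GCQ hold by
\eqref{eq:hierarchy}. From now on we assume $l_1=0$ in Table~\ref{tab:2}.

\subsection{ACQ and GCQ}\label{sec:ACQGCQ}

Let $y=(y_1,\dots,y_p)$ be the variables of $F$ that are themselves
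inequality constraints. Thus $y$ is empty in Table~\ref{tab:1},
$y=(x_{l+1},\dots,x_{q-1})$ in Table~\ref{tab:2}, and $y=(x_1,\dots,x_q)$
in Table~\ref{tab:3}. In the space of the variables of $F$, put
\[
K=\{y\le0\},\qquad
T(F)=C^+(K\cap\{F\le0\}),\qquad
Z(F)=C^+(K\cap\{F=0\}).
\]
Then
\begin{equation}\label{eq:cones}
(C^+,L^+)=
\begin{cases}
(Z(F),\ K)&\text{in Tables~\ref{tab:1} and \ref{tab:3}},\\
(\{0\}\times T(F),\ \{0\}\times K)&\text{in Table~\ref{tab:2}}.
\end{cases}
\end{equation}
The first line holds because $dF_0=0$. For the second, the linearized
inequalities $d_1,\dots,d_l\le0\le d_1+\dots+d_l$ force
$d_1=\dots=d_l=0$, so $C^+\subset L^+=\{0\}\times K$. Write
$x'=(x_{l+1},\dots,x_n)$. Every feasible $x$ has $x'\in K$ and
$F(x')\le x_1+\dots+x_l\le0$. Conversely, $(0,x')$ is feasible whenever
$x'\in K$ and $F(x')\le0$. Hence $C^+=\{0\}\times T(F)$.

We must therefore compare $T(F)$ and $Z(F)$ with $K$, and their polars with
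$K^\circ$. The first lemma disposes of the polar of $Z(F)$. It uses only
that $K$ is convex and $F$ is continuous.

\begin{lemma}\label{lem:equality}
We have $Z(F)^\circ=T(F)^\circ\cup T(-F)^\circ$. In particular,
$Z(F)^\circ=K^\circ$ if and only if $T(F)^\circ=T(-F)^\circ=K^\circ$.
\end{lemma}

\begin{proof}
Since $Z(F)\subset T(\pm F)\subset K$, we have
$Z(F)^\circ\supset T(\pm F)^\circ\supset K^\circ$. Let $w\in Z(F)^\circ$
and $\eta>0$. By \eqref{eq:polar}, there is $\rho>0$ such that $F$ has no
zero on
\[
U_\eta=\{x\in K\mid \eta|x|<w\cdot x,\ |x|<\rho\}.
\]
This set is convex, so $F$ or $-F$ is positive throughout it. One of the
two alternatives, say the first, occurs for arbitrarily small $\eta$. For
these $\eta$ the set $K\cap\{F\le0\}$ misses $U_\eta$, and
\eqref{eq:polar} gives $w\in T(F)^\circ$.
\end{proof}

We turn to $T(F)$. Let $Q$ be the quadratic part of $F$. Since
$F(td')/t^2\to Q(d)$ as $t\downarrow0$ and $d'\to d$,
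\begin{equation}\label{eq:sandwich}
K\cap\{Q<0\}\ \subset\ T(F)\ \subset\ K\cap\{Q\le0\}.
\end{equation}

Among the variables of $F$ other than $y$, let $u=(u_1,u_2,\dots)$ be those
whose squares occur in $Q$, and let $z$ be the rest. Let $\sigma_j=\pm1$ be
the coefficient of $u_j^2$, and let $E\subset\{1,-1\}$ be the set of these
coefficients. It is nonempty because $S_m$ is. Each $F$ in the tables has
one of two shapes, where $P$ is a quadratic form:
\begin{align*}
\text{\emph{split}:}\quad
F&=P(y)+\sum_j\sigma_ju_j^2+(\text{terms of degree}\ge3),\\
\text{\emph{coupled}:}\quad
F&=P(y)+\sum_j\sigma_ju_j^2+z\sum_{i=1}^p\lambda_iy_i+cz^k .
\end{align*}
In the coupled shape, $z$ is a single variable, $p\ge1$, $k\ge3$, and
$\lambda_i,c\in\{1,-1\}$. The following four types are coupled, and all the
others are split.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}\hline
type & $z$ & $(\lambda_1,\dots,\lambda_p)$ & $c$ & exponent\\ \hline
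Table~\ref{tab:2}, $(4,k)$ & $x_q$ & $(1)$ & $\epsilon_q$ & $k$\\
Table~\ref{tab:2}, $(9)$ & $x_q$ & $(\epsilon_{02},\epsilon_{01})$ & $1$ & $3$\\
Table~\ref{tab:3}, $(3,k)$ & $x_2$ & $(\epsilon_1)$ & $1$ & $k$\\
Table~\ref{tab:3}, $(7)$ & $x_3$ & $(\epsilon_2,\epsilon_1)$ & $1$ & $3$\\ \hline
\end{tabular}
\end{center}
The next two propositions hold for every polynomial of either shape with
$E\neq\emptyset$. In particular they apply to $-F$ as well as to $F$.

\begin{proposition}\label{prop:ACQ}
We have $T(F)=K$ if and only if $F$ is split, $E=\{-1\}$, and $P(y)\le0$
for all $y\le0$. We never have $Z(F)=K$.
\end{proposition}

\begin{proof}
If $T(F)=K$, then $Q\le0$ on $K$ by \eqref{eq:sandwich}. This forces
$E=\{-1\}$ and $P\le0$ on $\{y\le0\}$. It also excludes the coupled shape,
in which $Q$ is a nonconstant affine function of $z$ whenever
$\sum\lambda_iy_i\ne0$. Conversely, the three conditions make $Q$ negative
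on the dense subset $\{u\ne0\}$ of $K$. As $T(F)$ is closed,
\eqref{eq:sandwich} gives $T(F)=K$. Finally, $Z(F)=K$ would imply
$T(F)=T(-F)=K$, and hence both $E=\{-1\}$ and $E=\{1\}$.
\end{proof}

\begin{proposition}\label{prop:GCQ}
We have $T(F)^\circ=K^\circ$ if and only if either $-1\in E$, or $F$ is
coupled and
\begin{equation}\label{eq:sign}
\text{each $s\in\{1,-1\}$ satisfies}\quad
cs^k=-1\quad\text{or}\quad s\in\{\lambda_1,\dots,\lambda_p\}.
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Sufficiency.}
It is enough to find a vector $v$, with $y$-component zero, such that
\begin{enumerate}
\item[(a)] $\pm v\in T(F)$, and
\item[(b)] for each $d$ in a dense subset of $K$, there is $t\in\R$ with
$Q(d+tv)<0$.
\end{enumerate}
Indeed, by \eqref{eq:sandwich} each such $d=(d+tv)+(-tv)$ is then a sum of
two vectors of $T(F)$. A linear form that is nonpositive on $T(F)$ is
therefore nonpositive on $K$.

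If $\sigma_j=-1$, let $v$ be the unit vector of the $u_j$-axis. Then
$Q(\pm v)=-1$ and $Q(d+tv)\to-\infty$ as $t\to\infty$, which gives (a)
and (b).

If $F$ is coupled and satisfies \eqref{eq:sign}, let $v$ be the unit vector
of the $z$-axis. For $d=(y,z,u)$ we have
$Q(d+tv)=Q(d)+t\sum\lambda_iy_i$, which gives (b). For (a), let $s=\pm1$.
If $cs^k=-1$, then $F(tsv)=-t^k<0$ for $t>0$, so $sv\in T(F)$. If
$s=\lambda_i$, let $e$ be the unit vector of the $y_i$-axis. For small
$t>0$ we have $Q(sv-te)=-t+t^2Q(e)<0$, so $sv-te\in T(F)$. Letting
$t\downarrow0$ gives $sv\in T(F)$.

\medskip\noindent\textbf{Necessity.}
Suppose that the condition fails, so that $E=\{1\}$. The linear form
$\ell(y)=-\sum y_i$ equals $\sum|y_i|$ on $K$. Hence there is $\kappa\ge1$
with $|P|\le\kappa\ell^2$ on $K$. If $F$ is split, \eqref{eq:sandwich}
gives $u_1^2\le-P\le\kappa\ell^2$ on $T(F)$, so
\begin{equation}\label{eq:cut}
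u_1\le\kappa\ell\quad\text{on }T(F).
\end{equation}
If $F$ is coupled, there is $s=\pm1$ with $cs^k=1$ and
$\lambda_1=\dots=\lambda_p=-s$. On $K$ we then have
\[
F\ge(sz)^k+\ell\cdot(sz-\kappa\ell),
\]
and the right side is positive when $sz>\kappa\ell$. So $sz\le\kappa\ell$
on $K\cap\{F\le0\}$, and hence on $T(F)$. In both cases we have found a
linear form, $u_1-\kappa\ell$ or $sz-\kappa\ell$, that is nonpositive on
$T(F)$. It takes positive values on the subspace $\{y=0\}$ of $K$, so
$T(F)^\circ\ne K^\circ$.
\end{proof}

In the four coupled types, either $k$ is odd or $p=1$. Substituting
$s=\pm1$ shows that
\begin{equation}\label{eq:parity}
\text{\eqref{eq:sign} is equivalent to}\quad
\begin{cases}
c\in\{\lambda_1,\dots,\lambda_p\}&\text{if $k$ is odd},\\
c=-1&\text{if $k$ is even and $p=1$}.
\end{cases}
\end{equation}
It remains to read off the answers, using \eqref{eq:cones}.

\subsubsection{The germs in Table~\ref{tab:1}}

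ACQ fails by Proposition~\ref{prop:ACQ}. Both types are split, so by
Lemma~\ref{lem:equality} and Proposition~\ref{prop:GCQ}, GCQ holds exactly
when $E=\{1,-1\}$. The set $E$ is $\{1\}\cup E_2$ for type $(1,2)$, it is
$E_2$ for type $(1,k)$ with $k\ge3$, and it is $\{1\}\cup E_4$ for type
$(2)$. This gives Table~\ref{tab:4}.

\subsubsection{The germs in Table~\ref{tab:2}}

Here $E=E_q$ for type $(1,2)$. For every other type $E=E_m$, where $S_m$ is
the sum in the normal form. By Proposition~\ref{prop:GCQ} and
\eqref{eq:parity}, GCQ holds in exactly the following cases: $-1\in E$; the
type is $(4,k)$ and $\epsilon_q=(-1)^{k+1}$; the type is $(9)$ and
$1\in\{\epsilon_{01},\epsilon_{02}\}$.

By Proposition~\ref{prop:ACQ}, ACQ fails for types $(4,k)$ and $(9)$. For
the other types it holds exactly when $E=\{-1\}$ and $P\le0$ on
$\{y\le0\}$. To make the last condition explicit, we use the equivalence
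\begin{equation}\label{eq:binary}
-as^2+\gamma st-bt^2\le0\ \text{ for all }s,t\le0
\iff a,b\ge0\ \text{ and }\ \gamma\le2\sqrt{ab}.
\end{equation}
Indeed, the axes give $a,b\ge0$, and off the axes division by $st$ gives
$\gamma\le\inf_{\rho>0}(a\rho+b/\rho)=2\sqrt{ab}$.
\begin{itemize}
\item For types $(1,k)$ and $(2)$, and for type $(3,k)$ with $k\ge3$, we
have $P=0$.
\item For types $(3,2)$, $(5)$ and $(7)$, $P$ is a signed square. Its sign,
which is $\epsilon_{q-1}$, $\epsilon_{q-1}$ and $\epsilon_{q-2}$
respectively, must be $-1$.
\item For type $(6)$, \eqref{eq:binary} and $(*)$ give
$\delta_1=\delta_2=-1$ and $\alpha<2$.
\item For type $(8)$, \eqref{eq:binary} with $a=0$ gives
$\epsilon_{q-1}=\epsilon'_{q-1}=-1$.
\end{itemize}

For type $(10)$ we have $P=W$, and the axes force
$\delta_1=\delta_2=\delta_3=-1$. Assume this, and put
$\alpha_{ji}=\alpha_{ij}$. By the pigeonhole principle there is an ordering
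$(i,j,k)$ of $1,2,3$ such that $\alpha_{ij}$ and $\alpha_{ik}$ are both
nonpositive or both positive. Fix any such ordering. The terms of $W$
containing $y_i$ are $-y_i^2+\beta y_i$, where
$\beta=\alpha_{ij}y_j+\alpha_{ik}y_k$. For $y_j,y_k\le0$, their maximum
over $y_i\le0$ is $0$ in the first case and $\beta^2/4$ in the second. Thus
$\max_{y_i\le0}W$ is the form \eqref{eq:binary} in $(y_j,y_k)$, with
\[
(a,b,\gamma)=(1,1,\alpha_{jk})\quad\text{or}\quad
\Bigl(1-\frac{\alpha_{ij}^2}4,\ 1-\frac{\alpha_{ik}^2}4,\
\alpha_{jk}+\frac{\alpha_{ij}\alpha_{ik}}2\Bigr)
\]
respectively. The discriminant $\gamma^2-4ab$ is $\alpha_{jk}^2-4$ or
$\alpha_{12}^2+\alpha_{13}^2+\alpha_{23}^2
+\alpha_{12}\alpha_{13}\alpha_{23}-4$. By $(**)$, none of $a$, $b$ and
$\gamma^2-4ab$ vanishes, so the inequalities on the right of
\eqref{eq:binary} may be taken strict. Therefore $W\le0$ on $\{y\le0\}$ if
and only if some ordering satisfies
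\begin{equation}\tag{$\dagger$}
\begin{aligned}
&\alpha_{ij},\alpha_{ik}\le0\quad\text{and}\quad\alpha_{jk}<2,
\qquad\text{or}\\
&\alpha_{ij},\alpha_{ik}\in(0,2)\quad\text{and}\quad
\alpha_{jk}+\frac{\alpha_{ij}\alpha_{ik}}2<
2\sqrt{\Bigl(1-\frac{\alpha_{ij}^2}4\Bigr)\Bigl(1-\frac{\alpha_{ik}^2}4\Bigr)}.
\end{aligned}
\end{equation}
This gives Table~\ref{tab:5}.

\subsubsection{The germs in Table~\ref{tab:3}}

ACQ fails by Proposition~\ref{prop:ACQ}. For every type $E=E_m$, where
$S_m$ is the sum in the normal form. By Lemma~\ref{lem:equality}, GCQ holds
exactly when both $F$ and $-F$ satisfy the condition of
Proposition~\ref{prop:GCQ}. For the split types this means $E=\{1,-1\}$.

For the coupled types $(3,k)$ and $(7)$ we have $c=1$, and we use
\eqref{eq:parity}. If the exponent is odd, \eqref{eq:sign} says
$1\in\{\lambda_1,\dots,\lambda_p\}$ for $F$ and for $-F$ alike. So GCQ
holds exactly when $E=\{1,-1\}$ or some $\lambda_i$ is $1$. If the exponent
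is even, \eqref{eq:sign} holds for $-F$ and fails for $F$. So GCQ holds
exactly when $-1\in E$. This gives Table~\ref{tab:6}.

\bigskip
Lemma~\ref{lem:invariance} and Sections~\ref{sec:MFCQ} and
\ref{sec:ACQGCQ} together prove the following theorem.

\begin{theorem}[{Generic CQ classification; \cite[Theorem~4.2]{HHT2}}]
\label{thm:main}
A constraint map-germ satisfies LICQ if and only if, after its inactive
inequalities are deleted, it lies in the regular class, represented by
$g=(x_1,\dots,x_q)$ and $h=(x_{q+1},\dots,x_{q+r})$. For the $\KG$-classes
of Tables~\ref{tab:1}--\ref{tab:3}, and for every germ with a reduction in
one of these classes, the following hold.
\begin{enumerate}
\item LICQ fails.
\item MFCQ holds exactly for the classes of Table~\ref{tab:2} with
$l_1>0$. These classes also satisfy ACQ and GCQ.
\item For the classes of Table~\ref{tab:2} with $l_1=0$, ACQ and GCQ hold
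exactly under the conditions in Table~\ref{tab:5}.
\item For the classes of Tables~\ref{tab:1} and \ref{tab:3}, ACQ fails, and
GCQ holds exactly under the conditions in Tables~\ref{tab:4} and
\ref{tab:6} respectively.
\end{enumerate}
\end{theorem}

In view of Theorem~\ref{thm:generic}, this decides the four CQs at every
feasible point of a generic family with at most four parameters.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|l|}\hline
type & GCQ\\ \hline
$(1,2)$ & $-1\in E_2$\\
$(1,k)$, $k\ge3$ & $E_2=\{1,-1\}$\\
$(2)$ & $-1\in E_4$\\ \hline
\end{tabular}
\caption{GCQ for Table~\ref{tab:1}. Recall that
$E_m=\{\epsilon_m,\dots,\epsilon_n\}$.}\label{tab:4}
\end{table}

\begin{table}[htbp]
\centering
\begin{tabular}{|l|l|l|}\hline
type & ACQ & GCQ\\ \hline
$(1,2)$ & $E_q=\{-1\}$ & $-1\in E_q$\\
$(1,k)$, $k\ge3$ & $E_{q+1}=\{-1\}$ & $-1\in E_{q+1}$\\
$(2)$ & $E_{q+2}=\{-1\}$ & $-1\in E_{q+2}$\\
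$(3,2)$ & $E_q=\{-1\}$, $\epsilon_{q-1}=-1$ & $-1\in E_q$\\
$(3,k)$, $k\ge3$ & $E_q=\{-1\}$ & $-1\in E_q$\\
$(4,k)$ & never & $-1\in E_{q+1}$ or $\epsilon_q=(-1)^{k+1}$\\
$(5)$ & $E_{q+1}=\{-1\}$, $\epsilon_{q-1}=-1$ & $-1\in E_{q+1}$\\
$(6)$ & $E_q=\{-1\}$, $\delta_1=\delta_2=-1$, $\alpha<2$ & $-1\in E_q$\\
$(7)$ & $E_q=\{-1\}$, $\epsilon_{q-2}=-1$ & $-1\in E_q$\\
$(8)$ & $E_q=\{-1\}$, $\epsilon_{q-1}=\epsilon'_{q-1}=-1$ & $-1\in E_q$\\
$(9)$ & never & $-1\in E_{q+1}$ or $1\in\{\epsilon_{01},\epsilon_{02}\}$\\
$(10)$ & $E_q=\{-1\}$, $\delta_1=\delta_2=\delta_3=-1$, $(\dagger)$
 & $-1\in E_q$\\ \hline
\end{tabular}
\caption{ACQ and GCQ for Table~\ref{tab:2} with $l_1=0$. In the ACQ column
all the listed conditions are required, with $(\dagger)$ holding for some
ordering $(i,j,k)$ of $1,2,3$.}\label{tab:5}
\end{table}

\begin{table}[htbp]
\centering
\begin{tabular}{|l|l|}\hline
type & GCQ\\ \hline
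$(1,k)$ & $E_2=\{1,-1\}$\\
$(2)$, $(4)$, $(5)$, $(6)$ & $E_3=\{1,-1\}$\\
$(3,k)$, $k$ even & $-1\in E_3$\\
$(3,k)$, $k$ odd & $E_3=\{1,-1\}$ or $\epsilon_1=1$\\
$(7)$ & $E_4=\{1,-1\}$ or $1\in\{\epsilon_1,\epsilon_2\}$\\
$(8)$ & $E_4=\{1,-1\}$\\ \hline
\end{tabular}
\caption{GCQ for Table~\ref{tab:3}.}\label{tab:6}
\end{table}

\begin{remark}\label{rem:misprints}
Our statement departs from the printed one in \cite{HHT2} in three places.
\begin{enumerate}
\item Row $(7)$ of Table~6 there omits the alternative
$1\in\{\epsilon_1,\epsilon_2\}$. The proposition on that type in
\cite[Section~4.2.3]{HHT2} includes it, in agreement with our
Table~\ref{tab:6}.
\item The regular class is described there with $n=q+r$. Any $n\ge q+r$ is
allowed.
\item The last term of $(**)$ is printed there as $\delta_3\alpha_{23}^2$.
We write $\delta_1\alpha_{23}^2$, so that the condition expresses the
nondegeneracy of $W$. We used $(**)$ only when $\delta_1=\delta_3$, so the
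proof covers both readings.
\end{enumerate}
\end{remark}

\clearpage
\end{document}
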